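# A PHASE TRANSITION IN THE CAPACITY OF FIXED-WIDTH TANH NETWORKS UNDER $L_{1,\infty}$-WEIGHT NORMALIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Norm-based generalization bounds for $L_{1,\infty}$-normalized networks grow linearly with the norm of the output layer. We study how far this dependence can be improved for tanh networks with bias neurons, fixed width $w$, fixed input dimension $d$, and arbitrary depth. Let $c$ be the normalization constant, let $o$ bound the output norm, and let $L=\log(o/\epsilon)$ be large. For $c<1$, the uniform metric entropy at radius $\epsilon$ has exact order $L^{2-1/(w+1)}$. For $c=1$, it is $O(L^{w+2})$, and this is attained up to powers of $\log L$ when $d\ge w$. For $c>1$, it is infinite. Consequently, for $c\le1$ and bounded Lipschitz losses, the generalization error is polylogarithmic in the output norm, uniformly in the depth. The exponents cannot be lowered over this class of losses, assuming $d\ge w$ when $c=1$.

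*Key words and phrases:* Deep neural networks, generalization, lower bounds, metric entropy, weight normalization.

## 1. Introduction

The capacity of a deep neural network (DNN) can be controlled by bounding the $L_1$ norm of the weights entering each neuron (Bartlett (1998); Neyshabur, Tomioka and Srebro (2015); Golowich, Rakhlin and Shamir (2018)). Wen et al. (2021) impose such a bound $c$ on every hidden neuron, bias included, and leave the output layer free. For tanh networks with $k$ hidden layers, $c=1$, and output norm $o$, they bound the generalization error on $n$ samples by a multiple of $(o+1)\sqrt{(k+\log d)/n}$. Their bounds take different forms on the two sides of $c=1$. We ask whether the linear dependence on $o$ is necessary when the width is fixed, and whether the networks themselves change at $c=1$.

Existing bounds do not answer these questions. Rademacher complexity is proportional to $o$, so other bounds on it, such as those of Truong (2022) and Nakhleh and Nowak (2026), remain linear in $o$. Parameter counting is logarithmic in $o$, but grows with the depth (Anthony and Bartlett (1999, Chap. 14)). For ReLU networks of a given architecture, it is tight (Ou and Bölcskei (2024)). Very deep tanh networks with $c\le1$ are nearly constant, so counting also gives depth-free entropy bounds. These are of order $\log^2(o/\epsilon)$ for $c<1$, but polynomial in $o/\epsilon$ for $c=1$. We know of no better bounds that hold uniformly in the depth.

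We make three contributions. First, for $c<1$, we find the exact order of the entropy at every fixed width and input dimension. Second, for $c=1$, we reduce the polynomial bound to a polylogarithmic one, whose exponent $w+2$ is exact when $d\ge w$. Third, we derive depth-free generalization bounds and corresponding lower bounds.

Several ingredients are borrowed. Coding analytic functions by Taylor coefficients is classical (Kolmogorov and Tikhomirov (1959)), as is the analysis of iterates near a neutral fixed point (de Bruijn (1958, Chap. 8)). A related transition occurs in wide random networks (Poole et al. (2016)). Madden and Thrampoulidis (2024) obtain interpolation capacity from the rank of a Jacobian, and Kidger and Lyons (2020) approximate identities and squares in narrow networks by finite differences.

Section 2 introduces the model, and Section 3 states the results. Section 4 describes the networks behind the lower bounds, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

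## 2. The Model

### 2.1. Normalized DNNs of fixed width

On $\mathcal X=[-1,1]^d$, consider the scalar-valued networks
$$f=T_{k+1}\circ\tanh\circ\,T_k\circ\cdots\circ\tanh\circ\,T_1,\qquad T_\ell(u)=W_\ell u+b_\ell .$$
Put $\|T_\ell\|_{1,\infty}=\max_i\big(|b_{\ell,i}|+\sum_j|W_{\ell,ij}|\big)$, written $\|T_{k+1}\|_1$ for the output layer. Let $\mathcal F_{c,o}$ consist of the networks such that:

(a) the depth $k\ge1$ is arbitrary, and each hidden layer has at most $w$ neurons;

(b) $\|T_\ell\|_{1,\infty}\le c$ for $\ell\le k$;

(c) $\|T_{k+1}\|_1\le o$.

This is the union of the classes $\mathcal{SN}^{k,\boldsymbol d,\tanh}_{c,o}$ of Wen et al. (2021) over all architectures of width at most $w$.

Throughout, $\|\cdot\|$ is the maximum norm of a real or complex vector, or the induced matrix norm. The constants $C$, the constants implicit in $O,\lesssim,\gtrsim,\asymp$, and the meaning of "large" depend only on $c,w,d$.

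### 2.2. Entropy and generalization error

Let $H_c(L)$ be the logarithm of the least number of sup-norm balls of radius $e^{-L}$ that cover $\mathcal F_{c,1}$. Because $\mathcal F_{c,o}=o\mathcal F_{c,1}$, the entropy of $\mathcal F_{c,o}$ at radius $\epsilon$ is $H_c(\log(o/\epsilon))$.

For a loss $\mathcal L$ and $n$ independent copies $(x_i,y_i)$ of $(x,y)$, the generalization error is
$$\mathcal E(f)=\Big|\mathbb E\,\mathcal L(f(x),y)-\frac1n\sum_{i=1}^n\mathcal L(f(x_i),y_i)\Big|.$$

## 3. The Learning Theory

### 3.1. Metric entropy

**Theorem 1.** *Fix $w,d\ge1$ and $c>0$, and let $L$ be large.*

(a) *If $c<1$, then $H_c(L)\asymp L^{2-1/(w+1)}$.*

(b) *If $c=1$, then $H_1(L)\lesssim L^{w+2}$. Moreover, $H_1(L)\gtrsim L^{w+2}/(\log L)^{w+1}$ if $d\ge w$, and $H_1(L)\gtrsim L^{w}/(\log L)^{2w-2}$ if $d<w$.*

(c) *If $c>1$, then $H_c(L)=\infty$.*

**Remark 1.** For $c<1$, the exponent is less than two at every width. At $c=1$, it is at least three, by part (b) with width one. It grows linearly with the width even for a scalar input.

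The lower bounds come from an exact interpolation property. Define
$$N_c(L)=\begin{cases}L^{w/(w+1)},&c<1,\\ (L/\log L)^{w+1},&c=1,\ d\ge w,\\ (L/\log^2L)^{w-1},&c=1,\ d<w.\end{cases}$$

**Theorem 2.** *Fix $w,d\ge1$ and $0<c\le1$. For large $L$, there are $N\gtrsim N_c(L)$ points $x_1,\dots,x_N\in\mathcal X$ such that*
$$\{(f(x_1),\dots,f(x_N)):f\in\mathcal F_{c,1}\}$$
*contains a translate of the cube $[-e^{-L},e^{-L}]^N$.*

### 3.2. Generalization bounds for regression

We use the same condition on the loss as Wen et al. (2021).

(A) The loss $\mathcal L$ is 1-Lipschitz in its first argument, and $|\mathcal L|\le1$.

Let $\beta=2-1/(w+1)$ if $c<1$, and let $\beta=w+2$ if $c=1$.

**Theorem 3.** *Fix $w,d\ge1$, $0<c\le1$, and $\delta\in(0,1)$, and assume* (A). *With probability at least $1-\delta$, every network $f\in\bigcup_{o>0}\mathcal F_{c,o}$ satisfies*
$$\mathcal E(f)\le C\sqrt{\frac{\log^{\beta}\big(n(\|T_{k+1}\|_1+2)\big)+\log(1/\delta)}{n}}.$$

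**Theorem 4.** *Fix $w,d\ge1$ and $0<c\le1$. Consider the loss $\mathcal L(v,y)=\cos(yv)$, with $y\in[0,1]$, which satisfies* (A). *For every large $o$, there is a distribution such that, for all $n$,*
$$\mathbb E\sup_{f\in\mathcal F_{c,o}}\mathcal E(f)\gtrsim\min\Big\{1,\sqrt{\frac{N_c(\log o)\log o}{n}}\Big\}.$$
*For the truncated losses $\min(|y-v|,1)$ and $\min((y-v)^2/4,1)$, with $y\in\mathbb R$, the same holds with numerator $N_c(\log o)$.*

**Remark 2.** Suppose that $c<1$, or that $c=1$ and $d\ge w$. Then $N_c(\log o)\log o$ equals $\log^\beta o$ up to powers of $\log\log o$. Taking $n$ of this order shows that Theorem 3 is false with any smaller exponent. For the two truncated losses alone, we show only that the best exponent lies in $[\beta-1,\beta]$.

**Remark 3.** The constant in Theorem 3 depends on the width. The theorem improves on the width-free bound of Wen et al. (2021) when $w$ is fixed and the output norm is large. It does not replace their bound for wide networks.

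## 4. The Construction

The lower bounds use $w-1$ parallel chains of neurons that feed one further chain. Only the biases of this further chain vary. We choose the weights so that each bias moves the fitted values in a new direction.

Let $\varphi$ be either $\tanh$ or $\psi(s)=s/\sqrt{1+s^2}$. Put $\chi=1/\varphi'$, which equals $\cosh^2s$ or $(1+s^2)^{3/2}$, respectively. Given an integer $M$, let $\mathcal A=e_1+[-M^{-2},M^{-2}]^w$. For $a_\ell\in\mathcal A$, let $A_\ell$ be the identity matrix with its first row replaced by $a_\ell$.

For scales $\gamma_\ell>0$ and $\theta\in\mathbb R^M$, define a *block* by
$$g_0^\theta(z)=z,\qquad g_\ell^\theta(z)=\gamma_\ell^{-1}\varphi\big(\gamma_\ell A_\ell g_{\ell-1}^\theta(z)\big)+\theta_\ell e_1,\quad 1\le \ell\le M.\tag{4.1}$$
Write $g_\ell=g_\ell^0$, which is an odd map. The first coordinate does not influence the others. Hence the derivative of the first coordinate of $g_M^\theta$ with respect to $\theta_\ell$, at $\theta=0$, is
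$$V_\ell=\frac{\Pi_\ell}{\Pi_M},\qquad\text{where}\quad\Pi_\ell(z)=\prod_{i\le\ell}\frac{\chi(\gamma_i\langle a_i,g_{i-1}(z)\rangle)}{a_{i,1}}.$$
Note that $\Pi_\ell$ depends only on $a_1,\dots,a_\ell$.

> **Algorithm 1** Greedy choice of the weights
>
> **Input:** a set $\Gamma\subset[-1,1]^w$ of $M$ points, and scales $\gamma_1,\dots,\gamma_M$.
>
> **For** $\ell=1,\dots,M$, choose $a_\ell\in\mathcal A$ to maximize the Euclidean distance in $\mathbb R^\Gamma$ from $\Pi_\ell$ to the span of $\Pi_1,\dots,\Pi_{\ell-1}$.
>
> **Output:** $a_1,\dots,a_M$.

Call $\Gamma$ *$(q,R)$-poised* if each $u\in\Gamma$ has a polynomial $Q_u$ with the following properties:

- it equals one at $u$ and zero on the rest of $\Gamma$;
- it has total degree at most $q$ and satisfies $Q_u(-z)=Q_u(z)$;
- its coefficients have absolute sum at most $R^q$.

**Lemma 1.** *Let $M$ be large, $q\ge1$ an integer, $R\ge(M+q)^{10}$, and $\gamma_\ell\in[R^{-3},R^{-2}]$.*

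(i) *The maps $g_\ell,g_\ell^{-1},\Pi_\ell,V_\ell$ are holomorphic for $\|z\|\le R$. There, $\|g_\ell^{\pm1}(z)-z\|\le\|z\|/10$ and $|\Pi_\ell|,|V_\ell|\in[1/2,2]$.*

(ii) *If $\Gamma$ is $(q,R)$-poised and the weights come from Algorithm 1, then the matrix $(V_\ell(u))_{u\in\Gamma,\,\ell\le M}$ has at least $M/2$ singular values of size at least $R^{-65q}$.*

We apply the lemma with $M\asymp q^w$. If $c<1$, we let the scales decrease geometrically, so $\log R\asymp M$. This yields about $q^w$ directions at precision $e^{-Cq^{w+1}}$.

If $c=1$, then $R$ can be polynomial in $q$, and we can concatenate about $q$ blocks that act on different inputs. The concatenation needs large weights. The next lemma transfers their cost to the output layer.

**Lemma 2.** *Let $F$ be a network on $\mathcal X$ with activation $\psi$, width $w$, and $K$ hidden layers. Suppose that $\Lambda\ge2$ bounds $K$, every $\|b_\ell\|$, and $\prod_{\ell\le K+1}\max(1,\|W_\ell\|)$. For $0<\epsilon\le1$, some $f\in\mathcal F_{1,\,17\Lambda^5/\epsilon}$ is uniformly within $\epsilon$ of $F$. For fixed weights, $\Lambda$, and $\epsilon$, this $f$ depends continuously on the biases of $F$.*

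## 5. Conclusion

At fixed width and $c\le1$, the output norm enters the generalization error of normalized tanh networks only through a power of its logarithm. The power jumps at $c=1$, so this threshold is a property of the networks themselves. Three questions remain open: the exact critical exponent when $d<w$, the powers of $\log L$ in Theorem 1(b), and the exact exponent for the truncated losses.

## Supplementary Material

### S1. Elementary facts

**(F1)** Let $G$ be holomorphic and bounded by $B$ for $\|z\|\le R$. Its Taylor coefficients satisfy $|G_\alpha|\le BR^{-|\alpha|}$. For $r\le R/2$, its Taylor polynomial of total degree $q$ has error at most $B(r/R)^q$ on $\|z\|\le r$. These are Cauchy's estimates, the second applied on complex lines through the origin.

**(F2)** For real $s,t$ with $|t|\le\pi/4$,
$$|\tanh(s+it)|\le1,\qquad|\operatorname{Im}\tanh(s+it)|=\frac{|\sin2t|}{\cosh2s+\cos2t}\le\tan|t|.$$

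**(F3)** For real $t\ne0$, the partial fraction expansion of $\sinh^{-2}t$ gives
$$\coth^2t-\frac1{t^2}-\frac23=2\sum_{j\ge1}\frac{t^4+3\pi^2j^2t^2}{\pi^2j^2(t^2+\pi^2j^2)^2}\in\Big[0,\frac{t^2}{15}\Big].$$

**(F4)** Consider a network with activation $\varphi$, $K$ hidden layers, and $\prod_\ell\max(1,\|W_\ell\|)\le\Lambda$. Move each bias at a constant speed of at most one. Since $|\varphi'|\le1$, every preactivation moves at speed at most $K\Lambda$. Since also $|\varphi''|\le1$, the second derivative of the output is bounded by $K^3\Lambda^3$.

### S2. Upper bounds in Theorem 1

**Lemma S1.** *Let $L\ge1$, and fix a cube in $\mathbb R^w$ of half-side $r\le\tau/2$. Consider the real functions that extend holomorphically to $\|\operatorname{Im}z\|\le\tau$ with modulus at most one. They can be divided into at most*
$$\exp\big\{CL\,(1+L/\log(\tau/r))^w\big\}$$
*classes, each of uniform diameter at most $e^{-L}$ on the cube.*

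*Proof.* Expand about the center $z_0$ in the variable $(z-z_0)/\tau$, up to degree $q=\lceil(L+2)/\log(\tau/r)\rceil$. By (F1), the remainder is at most $e^{-L-2}$. There are at most $(q+1)^w$ coefficients, all in $[-1,1]$. Classify the functions by recording each coefficient to precision $e^{-L}/(2(q+1)^w)$. Since $q\lesssim L$, each record has $e^{O(L)}$ possible values. ∎

Let $c\le1$, and pad all hidden layers to width $w$. Every layer is 1-Lipschitz. Also, $\tanh(s+r)-\tanh(s-r)\le2\tanh r$ for $r\ge0$. Each neuron of layer $\ell$ therefore ranges over an interval of half-length at most the $\ell$th iterate of $r\mapsto\tanh(cr)$, started at one. Using (F3) when $c=1$, this half-length is at most
$$r_\ell=c^\ell\quad(c<1),\qquad r_\ell=2/\sqrt\ell\quad(c=1).$$
The states of layer $\ell$ thus lie in a cube of half-side $2r_\ell$ centered on the lattice $r_\ell\mathbb Z^w$. We call it the state cube. It has $O(r_\ell^{-w})$ possible positions.

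We cut each network into $O(L)$ consecutive pieces and describe each piece in one of two ways. Either we record its parameters to precision $e^{-2L}$, or we record its input state cube and the classes of its coordinates from Lemma S1, applied with $2L$.

Suppose that two networks have the same description. Their corresponding pieces differ by $O(e^{-2L})$ on the states of either network. Since all pieces are 1-Lipschitz, the networks differ by $O(Le^{-2L})\le e^{-L}$. It remains to count descriptions.

*The case $c<1$.* Choose $\tau\in(0,\pi/4]$ with $\tan(c\tau)\le\tau$. By (F2), any nonempty composition of hidden layers is holomorphic and bounded by one on $\|\operatorname{Im}z\|\le\tau$.

Let $\ell=\lceil L^{w/(w+1)}\rceil$. Record $\min(k,\ell+1)$, the parameters of the first $\min(k,\ell)$ layers, and those of the output layer. If $k>\ell$, treat the remaining hidden layers as one piece. Because $\log(\tau/(2r_\ell))\gtrsim\ell$, the logarithm of the number of descriptions is
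$$O\big(\ell L+L(L/\ell)^w\big)=O\big(L^{2-1/(w+1)}\big).$$

*The case $c=1$.* Networks with $k>16e^{2L}$ are within $e^{-L}/2$ of a constant in $[-1,1]$, so $O(e^L)$ balls cover them. For the others, record the parameters of the first and output layers. Divide the rest into $O(L)$ pieces, consisting of layers $\ell+1,\dots,\min(2\ell,k)$ for $\ell=1,2,4,\dots$ with $\ell<k$. Record the number of pieces.

Start such a piece with imaginary parts at most $\tau=1/(2\sqrt\ell)$. By (F2) and $\cot^2t\ge t^{-2}-1$, each layer decreases the inverse square of this bound by at most one. The inverse square starts at $4\ell$, so it stays at least three. The piece is therefore holomorphic and bounded by one on $\|\operatorname{Im}z\|\le\tau$.

Its state cube splits into $16^w$ cubes of half-side $\tau/2$. Applying Lemma S1 to each gives $\exp(O(L^{w+1}))$ descriptions per piece. Hence $H_1(L)\lesssim L^{w+2}$. ∎

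### S3. Proof of Lemma 1

(i) The functions $\varphi$ and $\varphi^{-1}$ are holomorphic in the unit disc and equal $s+O(s^3)$. Also, $\|A_\ell^{\pm1}-I\|=O(M^{-2})$. Thus each step of (4.1) at $\theta=0$, and its inverse, moves a complex point with $\|z\|\le2R$ by $O(M^{-2})\|z\|$. Similarly, each factor of $\Pi_\ell$ is $1+O(M^{-2})$. There are at most $M$ steps, so (i) follows for large $M$.

(ii) At step $\ell$ of the algorithm, let $\xi\in\mathbb R^\Gamma$ be a Euclidean unit vector orthogonal to $\Pi_1,\dots,\Pi_{\ell-1}$. Define
$$\mu(G)=\sum_{u\in\Gamma}\xi_u\,\Pi_{\ell-1}(u)\,G(g_{\ell-1}(u)).$$
By (i), $|\mu(G)|\le2M\sup_{\|z\|\le2}|G(z)|$.

*Step 1: a moment of low degree is not too small.* Choose $u$ with $|\xi_u|\ge1/M$, and let $G=Q_u\circ g_{\ell-1}^{-1}$. This function is even, is bounded by $R^{3q}$ on $\|z\|\le R$, and satisfies $|\mu(G)|\ge1/(2M)$.

By (F1), its Taylor polynomial $G_0$ of degree $5q$ has error at most $R^{3q}(2/R)^{5q}\le1/R$ on $\|z\|\le2$. Hence $|\mu(G_0)|\ge1/(4M)$. The polynomial $G_0$ has at most $6^{wq}$ coefficients, each bounded by $R^{3q}$. Therefore
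$$|\mu(z^\alpha)|\ge R^{-4q}\quad\text{for some }\alpha\text{ with }|\alpha|\text{ even and }|\alpha|\le5q.$$

*Step 2: an admissible weight detects this moment.* Let $\Phi(a)=\mu\big(\chi(\gamma_\ell\langle a,\cdot\rangle)\big)$. It is holomorphic and bounded by $R$ for $\|a\|\le R$.

For $j\ge1$, the coefficient of $s^{2j}$ in $\chi$ is $2^{2j-1}/(2j)!$ or $\binom{3/2}{j}$. In both cases its modulus is at least $1/(2j)!$, and this also holds for $j=0$. The coefficient of $a^\alpha$ in $\Phi$ thus has modulus at least
$$\frac{R^{-15q}R^{-4q}}{(5q)!}\ge R^{-20q}.$$

Every coefficient of a polynomial of total degree at most $D\ge1$ is bounded by $(CM^2)^D$ times its supremum on $\mathcal A$. To see this, expand it in the product Chebyshev basis of $\mathcal A$. There are at most $2^{wD}$ terms, with coefficients at most $2^w$ times the supremum. Each basis element is bounded by $(5M^2)^D$ on the unit polydisc, so (F1) gives the claim.

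Apply this to the Taylor polynomial $\Phi_0$ of $\Phi$ of degree $40q$. Since $CM^2\le R^{1/4}$, we get $\sup_{\mathcal A}|\Phi_0|\ge R^{-30q}$. On $\mathcal A$, we also have
$$|\Phi-\Phi_0|\le R(2/R)^{40q}\le R^{-31q}.$$
Because $\langle\xi,\Pi_\ell\rangle=\Phi(a_\ell)/a_{\ell,1}$, the algorithm attains a distance of at least $R^{-31q}$.

*Step 3: singular values.* The product of these distances is $|\det(\Pi_\ell(u))|$. Dividing each row by $\Pi_M(u)$ gives $|\det(V_\ell(u))|\ge R^{-32qM}$. All singular values are at most $2M\le R$. If more than half were below $R^{-65q}$, their product would be less than $R^{M/2-65qM/2}\le R^{-32qM}$, a contradiction. ∎

### S4. Proof of Lemma 2

Call $\tau=\sqrt{3/(2m)}$ admissible, for an integer $m\ge1$. Let $v=\tau^{-1}\tanh^{\circ m}(\tau s)$ with $s\ne0$, where $\circ m$ denotes iteration. Summing (F3) along the iterates gives
$$0\le v^{-2}-(s^{-2}+1)\le\tau^2s^2/10.$$
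Since $\psi(s)^{-2}=s^{-2}+1$, we obtain, for all real $s$,
$$|v|\le1,\qquad|v-\psi(s)|\le\tau^2s^2/20.\tag{S.1}$$

Set $\tau_0=1$, and let $\tau_1$ be the largest admissible number not exceeding $\epsilon\Lambda^{-3}$. For $\ell\ge2$, let $\tau_\ell$ be the largest admissible number not exceeding
$$\frac{(1-1/\Lambda)\,\tau_{\ell-1}}{\max(1,\|W_\ell\|)}.$$
Each rounding retains a factor of at least $1-1/\Lambda$. Therefore
$$\tau_K\ge\epsilon\Lambda^{-4}(1-1/\Lambda)^{2K}\ge\epsilon\Lambda^{-4}/16.$$

Let $m_\ell$ correspond to $\tau_\ell$. Replace layer $\ell$ of $F$ by a tanh layer with weights $(\tau_\ell/\tau_{\ell-1})W_\ell$ and bias $\tau_\ell b_\ell$. Follow it by $m_\ell-1$ tanh layers with identity weights and zero bias. The first of these layers has norm at most $1-1/\Lambda+\Lambda^{-2}\le1$, and the others have norm one. Finally, use the output weights $W_{K+1}/\tau_K$ and the output bias $b_{K+1}$. The output norm is at most $17\Lambda^5/\epsilon$.

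After division by $\tau_\ell$, the $\ell$th group applies (S.1) to preactivations with $|s|\le2\Lambda$. It thus introduces an error of at most $\epsilon\Lambda^{-4}$. There are at most $\Lambda$ such errors, each amplified by at most $\Lambda$, so the total is at most $\epsilon$. The scales do not depend on the biases, which gives continuity. ∎

### S5. Proof of Theorem 2

We first turn singular values into a cube of fitted values.

**Lemma S2.** *Let a $P\times P$ matrix $B$ have $N$ singular values at least $\kappa$, where $0<\kappa\le1$. Let $K_2\ge1$ and $\rho=\kappa^2/(8K_2P^4)$. Suppose that $F$ is continuous and, for some $y\in\mathbb R^P$,*
$$\|F(\theta)-y-B\theta\|\le K_2\|\theta\|_2^2+\rho/2\qquad\text{whenever }\|\theta\|_2\le1.$$
*Then the projection onto some $N$ coordinates of the image of this ball contains a translate of $[-\rho,\rho]^N$.*

*Proof.* Form the $P\times N$ matrix of leading left singular vectors, and choose $N$ rows $I$ whose minor has the largest modulus. By Cramer's rule, each $v\in\mathbb R^I$ extends linearly to a vector in the column span with all entries at most $N\|v\|$ in modulus. Hence there is a linear map $v\mapsto\theta(v)$ with
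$$(B\theta(v))_I=v,\qquad\|\theta(v)\|_2\le P^2\|v\|/\kappa.$$
For $\|t\|\le\rho$, the map $v\mapsto t+v-(F(\theta(v))-y)_I$ sends the cube $\|v\|\le2\rho$ into itself. By Brouwer's theorem it has a fixed point, at which $F(\theta(v))_I=y_I+t$. ∎

In each case below, $m$ is a large integer.

**The case $c<1$.** We use only one input coordinate, denoted by $x$. Put $M=\lfloor m^w/2\rfloor$, $q=wm$, $R=(4/c)^M$, and $\omega=cm^{-w}$. The first hidden layer computes
$$u_r(x)=\tanh(\omega m^{r-1}x),\qquad r=1,\dots,w.$$
Let $x_i=i/M$ for $1\le i\le M$. We claim that $\Gamma=\{u(x_i)\}$ is $(q,R)$-poised.

Write $\zeta(x)=e^{2\omega x}$. The $2M$ nodes $\zeta(\pm x_i)$ are bounded, and their gaps are $\gtrsim M^{-2}$. The Lagrange polynomial $\sum_jp_j\zeta^j$ of the node $\zeta(x_i)$ therefore has degree less than $m^w$ and satisfies $\sum_j|p_j|\le e^{CM\log M}$.

Write $j=\sum_rj_rm^{r-1}$ in base $m$, and define
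$$\tilde Q(z)=\sum_jp_j\prod_{r=1}^w(1+z_r)^{j_r}(1-z_r)^{m-j_r}.$$
Since $(1+u_r)/(1-u_r)=\zeta^{m^{r-1}}$, we have
$$\tilde Q(u(x))=\prod_r(1-u_r(x))^m\sum_jp_j\zeta(x)^j.$$
This is at least $5^{-wm}$ at $x_i$, and vanishes at all other points $\pm x_{i'}$. As $u$ is odd, $(\tilde Q(z)+\tilde Q(-z))/\tilde Q(u(x_i))$ has the required values on $\Gamma$. Its degree is at most $q$, and its coefficients have absolute sum at most $e^{CM\log M}\le R^q$. This proves the claim.

Append the block from Algorithm 1, with $\varphi=\tanh$ and $\gamma_\ell=R^{-2}(c/4)^\ell$. As a tanh network, its first layer has weights $\gamma_1A_1$. Its later layers have weights $(c/4)A_\ell$ and biases $\gamma_\ell\theta_{\ell-1}A_\ell e_1$. For $\|\theta\|_2\le1$, all these layers have norm at most $c$. An output layer of norm at most one then gives
$$f_\theta(x)=\tfrac12\gamma_M\,g_M^\theta(u(x))_1,\qquad f_\theta\in\mathcal F_{c,1}.$$

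By Lemma 1, the Jacobian of $(f_\theta(x_i))_i$ at zero has at least $M/2$ singular values of size at least $R^{-Cq}$. By (F4), Lemma S2 applies with $K_2=(M+1)^3$. We obtain a cube of dimension at least $M/2$ and half-side at least $R^{-Cq}\ge e^{-Cm^{w+1}}$. Taking $m$ to be a small constant multiple of $L^{1/(w+1)}$ completes this case.

**The case $c=1$ and $d\ge w$.** We use the first $w$ input coordinates. Let
$$\Gamma=\{\tfrac14+\tfrac i{4m}:1\le i\le m\}^w,\qquad M=m^w,\quad q=2wm,\quad R=(M+q)^{10}.$$
This set is $(q,R)$-poised, as shown by
$$Q_u(z)=\prod_{r}\ \prod_{v\ne u_r}\frac{z_r^2-v^2}{u_r^2-v^2},\tag{S.2}$$
where $v$ runs over the grid values. Indeed, the coefficients of each factor have absolute sum at most $10m$. Take the block from Algorithm 1 with $\varphi=\psi$ and $\gamma_\ell=R^{-2}$.

*Step 1: directions that vanish near two points.* Write $V_\theta=\sum_\ell\theta_\ell V_\ell$, and let $p=\lfloor m/8\rfloor$. By Lemma 1, on a subspace of dimension at least $M/2$,
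$$\max_{u\in\Gamma}|V_\theta(u)|\ge R^{-66q}\|\theta\|_2.\tag{S.3}$$
Require all derivatives of $V_\theta$ of order less than $p$ to vanish at $\mathbf 0$ and at $\mathbf 1=(1,\dots,1)$. These are at most $2p^w\le M/4$ linear conditions, so they leave a subspace $E$ of dimension at least $M/4$. By Lemma 1(i) and the Schwarz lemma on complex lines, each $\theta\in E$ satisfies
$$|V_\theta(z)|\le2M\|\theta\|_2\,\|z-z_0\|^p\qquad\text{for }z_0\in\{\mathbf0,\mathbf1\},\ \|z-z_0\|\le1.\tag{S.4}$$

*Step 2: separate inputs for each block.* Let $\lambda=R^{-C_1}$, with $C_1\ge1$ chosen below. Put $S_\theta(z)=\psi(g_M^\theta(z)/\lambda)$ and $S=S_0$.

By Lemma 1(i), $g_M$ maps $[1/4,1]^w$ to points with all coordinates at least $3/20$. Since $1-\psi(s)\le1/(2s^2)$ for $s>0$, the map $S$ sends $[1/4,1]^w$ into $[1-\lambda,1]^w$. Similarly, $S^{-1}(z)=g_M^{-1}(\lambda\psi^{-1}(z))$ sends $[-1/2,1/2]^w$ into $[-\lambda,\lambda]^w$. Thus, for $u\in\Gamma$ and $i\ge1$,
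$$\|S^iu-\mathbf1\|\le\lambda,\qquad\|S^{-i}u\|\le\lambda.\tag{S.5}$$

Let $J=\lfloor p/12\rfloor$. For $\Theta=(\theta^1,\dots,\theta^J)$, let $F_\Theta$ be the first coordinate of $S_{\theta^J}\circ\cdots\circ S_{\theta^1}$. Consider the $JM$ inputs $x_{j,u}=S^{-(j-1)}u$, for $1\le j\le J$ and $u\in\Gamma$. At $\Theta=0$, the input $x_{j,u}$ enters block $i$ in state $S^{i-j}u$.

*Step 3: the Jacobian is nearly block diagonal.* Let $B$ be the Jacobian of $(F_\Theta(x_{j,u}))_{j,u}$ at zero. The chain rule gives
$$(B\Theta)_{j,u}=\sum_{i=1}^JD_{ij}(u)\,V_{\theta^i}(S^{i-j}u).$$
Here $D_{ij}(u)$ is a product of at most $J$ factors $1/\Pi_M\in[1/2,2]$ and at most $J$ factors $\lambda^{-1}\psi'(s/\lambda)$ with $|s|\le1.1$. The latter lie in $[\lambda^2/2,1/\lambda]$. Hence $\lambda^{3J}\le D_{ij}(u)\le\lambda^{-3J}$.

For $\Theta\in E^J$, choose $j$ to maximize $\|\theta^j\|_2$, and choose $u$ attaining (S.3) for $\theta^j$. By (S.4) and (S.5),
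$$|(B\Theta)_{j,u}|\ge\lambda^{3J}\big(R^{-66q}-2JM\lambda^{p-6J}\big)\|\theta^j\|_2.$$
Since $p-6J\ge p/2\gtrsim q$, a large constant $C_1$ makes the bracket at least $R^{-66q}/2$. By the min-max principle, $B$ has at least $JM/4\gtrsim m^{w+1}$ singular values of size at least $e^{-Cm\log m}$.

*Step 4: returning to tanh.* The function $F_\Theta$ is a $\psi$-network with $J(M+1)$ hidden layers. Each $S_\theta$ has weight matrices $R^{-2}A_1,A_2,\dots,A_M$, and $R^2\lambda^{-1}I$. The biases are linear in $\Theta$, with coefficients at most $1/\lambda$. Hence Lemma 2 applies with $\Lambda=e^{Cm\log m}$ for all $\|\Theta\|_2\le1$, and (F4) gives $K_2=e^{Cm\log m}$.

Let $\rho$ be as in Lemma S2, so that $\rho\ge e^{-Cm\log m}$. Use Lemma 2 to replace $F_\Theta$ by a tanh network within $\rho/2$, apply Lemma S2, and divide by the output bound $34\Lambda^5/\rho$. This gives a cube for $\mathcal F_{1,1}$ of dimension $\gtrsim m^{w+1}$ and half-side at least $e^{-Cm\log m}$. Take $m$ to be a small constant multiple of $L/\log L$.

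**The case $c=1$ and $d<w$.** Let $w'=w-1$, let $m$ be a power of two, and let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$. Every $v\in[1/4,1/2]$ has at least $m'=\lfloor m/30\rfloor$ preimages in $[1/4,1/2]$ that are $1/m$-separated. They are found among the numbers $\cos((\arccos v+2\pi j)/m)$.

Choose $m'$ values of $u_{w'}$ in $[1/4,1/2]$ that are $1/m$-separated. For each, choose $m'$ such preimages as values of $u_{w'-1}$, and continue down to $u_1$. The resulting set $\Gamma$ has $M=(m')^{w'}$ points, all on the curve
$$u(x)=(x,\mathcal T_m(x),\mathcal T_m(\mathcal T_m(x)),\dots)\in\mathbb R^{w'}.$$
It is poised with $q=2w'm$ and $R=(M+q)^{10}$. To see this, use (S.2), with $v$ running over the other values chosen together with $u_r$. At any other point of $\Gamma$, a factor vanishes in the last coordinate where that point differs from $u$.

The curve is computed by $O(\log m)$ applications of $s\mapsto2s^2-1$. For $|s|\le2$ and small $h$,
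$$s=\frac{\psi(hs)}h+O(h^2),\qquad s^2=\frac{\psi(1+hs)+\psi(1-hs)-2\psi(1)}{h^2\psi''(1)}+O(h^2).$$
Use one neuron for each completed coordinate and two for the current square. This gives a $\psi$-network of width $w$, depth $O(\log m)$, and parameters $O(h^{-2})$ that approximates the curve within $m^Ch^2$.

Append one block of width $w'$ from Algorithm 1, with $\varphi=\psi$ and $\gamma_\ell=R^{-2}$, and output its first coordinate. On the exact inputs $\Gamma$, Lemma 1 and (F4) allow $\rho\ge e^{-Cm\log m}$ in Lemma S2. The block is 2-Lipschitz in its input. Thus $h=e^{-C_2m\log m}$, with $C_2$ large, changes its output by at most $\rho/4$.

Apply Lemma 2 with $\epsilon=\rho/4$ and $\Lambda=e^{Cm\log^2m}$, then apply Lemma S2 and divide by the output bound. We obtain a cube of dimension $\gtrsim m^{w-1}$ and half-side at least $e^{-Cm\log^2m}$. Take $m\asymp L/\log^2L$, with a small enough constant. ∎

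### S6. Remaining proofs

**Lower bounds in Theorem 1.** Apply Theorem 2 with $L/2$. By comparing volumes, its cube requires at least $e^{NL/2}$ maximum-norm balls of radius $e^{-L}$. Thus $H_c(L)\gtrsim LN_c(L)$, which completes (a) and (b).

For (c), let $s_*>0$ solve $\tanh(cs_*)=s_*$. For $|t|<1$, the iterates of $s\mapsto\tanh(cs)$ started at $(x_1-t)/2$ belong to $\mathcal F_{c,1}$. They converge pointwise to $s_*\operatorname{sign}(x_1-t)$. Taking many values of $t$ and a large depth gives arbitrarily many functions at mutual distance greater than $s_*$. ∎

**Proof of Theorem 3.** For each integer $j\ge1$, cover $\mathcal F_{c,e^j}$ at radius $1/n$. By Theorem 1, the logarithm of the size of this cover is at most $C(j+\log n)^\beta$. Apply Hoeffding's inequality to its centers, with total failure probability $2^{-j}\delta$. By (A), with probability at least $1-\delta$, all $j$ and all $f\in\mathcal F_{c,e^j}$ satisfy
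$$\mathcal E(f)\le\frac2n+\sqrt{\frac{2\{C(j+\log n)^\beta+j+\log(2/\delta)\}}{n}}.$$
For a given network, take $j=\lceil\log(\|T_{k+1}\|_1+2)\rceil$. ∎

**Proof of Theorem 4.** Apply Theorem 2 with $L=\frac12\log o$, and multiply by $o$. There are $N\gtrsim N_c(\log o)$ inputs $x_i$ at which the values of $f\in\mathcal F_{c,o}$ can be prescribed independently, in intervals of length $2\sqrt o$.

Let $J\asymp\log o$ be the largest integer with $(8\pi/3)4^J\le2\sqrt o$. For either sign, any interval of length $(8\pi/3)4^j$ contains an interval of length $(8\pi/3)4^{j-1}$ on which $\pm\cos(4^{-j}v)\ge1/2$. Choose nested intervals for $j=J,\dots,1$. This realizes every sign pattern of the loss, with modulus at least $1/2$, on the $K=NJ$ pairs $(x_i,4^{-j})$.

Let $\nu$ be the uniform distribution on these pairs, and let $\hat\nu$ be the empirical distribution. Choosing the signs of $\nu-\hat\nu$ gives
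$$\sup_f\mathcal E(f)\ge\tfrac12\|\nu-\hat\nu\|_1.$$
For either truncated loss, use instead the $K=N$ inputs, each labeled by the center of its interval. Every pattern of losses in $\{0,1\}^N$ is then attainable, which gives the same inequality.

If $n\le K/2$, at least half of the atoms are unobserved, so $\|\nu-\hat\nu\|_1\ge1/2$. Otherwise, the centered count $Z$ of each atom satisfies $\mathbb EZ^2\asymp n/K$ and $\mathbb EZ^4\lesssim(n/K)^2$. Hölder's inequality gives $\mathbb E|Z|\gtrsim\sqrt{n/K}$, and hence $\mathbb E\|\nu-\hat\nu\|_1\gtrsim\sqrt{K/n}$. ∎
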